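\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Weyl}{\mathrm{Weyl}}
\newcommand{\Iso}{\mathcal{I}_{n-t}(V)}

\begin{document}

\title{Single-copy stabilizer learning: a short proof for the average case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cho and Kim showed that single-copy measurements of logarithmic depth learn almost every $n$-qubit stabilizer group of dimension $n-t$ from $O(2^tn^3/\epsilon)$ copies. We give a short, self-contained proof for the same algorithm. After conditioning on one stabilizer being measured, the key estimate follows from a dimension count and Markov's inequality. No subspaces are enumerated, and no variance over the random group is computed. The proof covers every $t$ and bounds the exceptional fraction by $2^{-n/4}$. With one more lemma, it also shows that single-qubit Pauli measurements suffice for almost all groups when $t\le n/10$.
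\end{abstract}

\maketitle

\section{Introduction}

The Pauli operators that take a definite value on a quantum state form its stabilizer group~\cite{gottesman}. On $n$ qubits, this group has dimension $n-t$ for some $0\le t\le n$. Stabilizer states have $t=0$, and the outputs of Clifford circuits with few $T$ gates have small $t$. Once the group and its signs are known, only a $t$-qubit state remains to be determined.

If two copies can be measured jointly, Bell sampling methods find the group in polynomial time~\cite{montanaro,grewal}. The single-copy algorithms of Refs.~\cite{grewal,chia} are efficient for $t=O(\log n)$, but they apply random Clifford circuits to all $n$ qubits at once. Cho and Kim~\cite{ck} proved that independent Clifford circuits on blocks of $O(\log n)$ qubits do equally well, except on an exponentially small fraction of groups.

The hard step is to show that a random measurement basis contains a new element of the group $S$ with probability $\Omega(2^{-t})$. The expected number of new elements has this order, but the expectation might come from rare bases that contain very many. Cho and Kim exclude this by bounding a second moment over the basis, and then the variance of that moment over $S$. This requires $\E_S[|S\cap A|^2|S\cap B|^2]$ for pairs of Lagrangian subspaces $A,B$, which they estimate by enumerating isotropic subspaces. Cho, Oh, and Kim~\cite{cok} later obtained a worst-case guarantee with two layers of blocks. Their proof rests on a general variance bound for classical shadows, derived with transfer matrices.

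Here we prove the theorem of Ref.~\cite{ck} without either calculation. We condition on one stabilizer lying in the basis. The basis can then be replaced by a random subspace $U$ that is almost always either very small or very large. In both cases, $S\cap U$ is on average barely larger than its dimension forces it to be. The excess is nonnegative and has an exponentially small mean, so Markov's inequality already gives an exponentially small exceptional set.

\section{Preliminaries}

We label the tensor products $W_x$ of $I,X,Y,Z$ by vectors $x\in V:=\mathbb{F}_2^{2n}$ in the usual way. Thus $W_xW_y$ equals $W_{x+y}$ up to a phase, and $W_xW_y=(-1)^{[x,y]}W_yW_x$ for the symplectic form $[\cdot,\cdot]$. The symbol $\perp$ refers to this form, and $\langle x\rangle$ is the span of $x$. A subspace $S\subseteq S^\perp$ is \emph{isotropic}, and a subspace $S=S^\perp$ is \emph{Lagrangian}. We write $\Iso$ for the set of isotropic subspaces of dimension $n-t$, and $\E_S$ for the uniform average over it. A \emph{hyperplane} of $S$ is a subspace of codimension one. The stabilizer group of $\rho$ is the isotropic subspace
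\begin{equation}
\Weyl(\rho):=\{x\in V:\tr(\rho W_x)^2=1\}.
\end{equation}

To define the block-Clifford ensemble $\mathcal{C}_k$, cut a line of $n$ qubits into $\lfloor n/k\rfloor$ consecutive blocks of size $k$, adding any remaining qubits to the last block. The block sizes $k_j$ satisfy $k\le k_j<2k$. A circuit $C\sim\mathcal{C}_k$ applies an independent uniform Clifford unitary to each block. Each of these can be sampled and compiled in time $\mathrm{poly}(k)$, and runs in nearest-neighbor depth $O(k)$ without ancillas~\cite{koenig,maslov}.

Let $\mathcal{Z}\subset V$ label $\{I,Z\}^{\otimes n}$. Applying $C$ and reading out the qubits measures all $W_x$ with $x$ in the Lagrangian subspace
\begin{equation}
L=C^\dagger(\mathcal{Z}):=\{x:CW_xC^\dagger\in\pm\{I,Z\}^{\otimes n}\}.
\end{equation}
We call $m_x:=\Pr_C(x\in L)$ the collision probability of $x$. Since $|L|=2^n$, we have $\sum_xm_x=2^n$.

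\section{Computational difference sampling}

A computational difference sample~\cite{grewal} is the sum $h=s+s'\in\mathbb{F}_2^n$ of the bit strings read from two separately measured copies of $C\rho C^\dagger$. Let $x\in L$, with $CW_xC^\dagger=\pm Z^z$. We say that $x$ \emph{passes} the sample if $z\cdot h=0$. This is a linear condition on $x$, and it says that two independent measurements of $W_x$ on $\rho$ agreed. In terms of the \emph{defect} $\Delta(x):=1-\tr(\rho W_x)^2$, we therefore have
\begin{equation}\label{eq:pass}
\Pr(x\text{ passes})=\frac{1+\tr(\rho W_x)^2}{2}=1-\frac{\Delta(x)}{2}.
\end{equation}
This holds for pure and mixed states, and it is all we need to know about the samples.

\section{Learning stabilizer group}

The task and the algorithm are those of Ref.~\cite{ck}, which builds on Ref.~\cite{grewal}.

\begin{definition}[$(\epsilon,\delta,t)$-stabilizer group learning]
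Given copies of a state $\rho$ with $\dim\Weyl(\rho)=n-t$, return, with probability at least $1-\delta$, an isotropic subspace $\widehat S\supseteq\Weyl(\rho)$ for which $\E_{x\sim\widehat S}[\tr(\rho W_x)^2]\ge1-\epsilon$.
\end{definition}

As in Ref.~\cite{ck}, a fraction of states means a fraction of their groups. A bound on it also bounds the probability under any Clifford-invariant distribution of states with $\dim\Weyl(\rho)=n-t$.

\begin{theorem}[Learning almost all stabilizer groups]\label{thm:main}
Let $n\ge6$, $0\le t\le n$, $0<\epsilon<1/2$, and $2^{-n}\le\delta<1$. Run Algorithm~\ref{alg} with $k=\max\{6,\lceil\log_2n\rceil\}$ and $p=2^{-t}/24$. For all but a $2^{-n/4}$ fraction of $S\in\Iso$, it solves $(\epsilon,\delta,t)$-stabilizer group learning for every pure or mixed $\rho$ with $\Weyl(\rho)=S$. It makes non-adaptive single-copy measurements of depth $O(\log n)$ on $O(2^tn^3/\epsilon)$ copies and takes time $O(2^tn^5/\epsilon)$.
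\end{theorem}

This contains Theorem~1 of Ref.~\cite{ck}. The proof given there assumes $t=O(\log n)$, which we do not need.

\begin{algo}[Parameters $k,p,\epsilon,\delta$]\label{alg}
Set
\[
m=\Bigl\lceil\frac1p\ln\frac{2^{n+1}}{\delta}\Bigr\rceil,\qquad
N_S=\Bigl\lceil\frac{4n}{\epsilon}\ln\frac{2^{n+1}m}{\delta}\Bigr\rceil .
\]
\begin{enumerate}
\item Draw $C_1,\dots,C_m\sim\mathcal{C}_k$ independently.
\item For each $i$, take $N_S$ computational difference samples of $C_i\rho C_i^\dagger$. Compute the subspace $\widehat S_i$ of those $x\in C_i^\dagger(\mathcal{Z})$ that pass all of them.
\item Return $\widehat S=\sum_i\widehat S_i$.
\end{enumerate}
\end{algo}

We must show that the sampled bases contain generators of $S$, and that nothing with a large defect enters $\widehat S$. The next three statements do this, and they are proved in Appendix~\ref{app:proof}. The new argument is the proof of the first.

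\begin{lemma}[Leaving a hyperplane]\label{lem:key}
Let $\max\{6,\log_2n\}\le k\le n$ and $C\sim\mathcal{C}_k$. For all but a $2^{-n/4}$ fraction of $S\in\Iso$,
\begin{equation}\label{eq:key}
\Pr_C(S\cap L\not\subseteq T)\ge p\quad\text{for all hyperplanes }T\subset S,
\end{equation}
where $p=2^{-t}/24$.
\end{lemma}

\begin{corollary}[Spanning the group]\label{cor:span}
Suppose that $S$ satisfies Eq.~\eqref{eq:key} for the values of $k$ and $p$ used in Algorithm~\ref{alg}. Then $\sum_i\bigl(S\cap C_i^\dagger(\mathcal{Z})\bigr)=S$ with probability at least $1-\delta/2$.
\end{corollary}

\begin{lemma}[Accuracy of the output]\label{lem:accuracy}
Let $\epsilon<1/2$. For any $\rho$ and any $C_1,\dots,C_m$, with probability at least $1-\delta/2$, the output $\widehat S$ is isotropic and $\Delta(x)\le\epsilon$ for every $x\in\widehat S$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
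Let $S=\Weyl(\rho)$ satisfy Eq.~\eqref{eq:key}. By Eq.~\eqref{eq:pass}, the elements of $S\cap C_i^\dagger(\mathcal{Z})$ always pass, so they lie in $\widehat S_i$. Corollary~\ref{cor:span} then gives $\widehat S\supseteq S$, and Lemma~\ref{lem:accuracy} gives the other two requirements. The total failure probability is at most $\delta$.

Since $m=O(n2^t)$ and $N_S=O(n^2/\epsilon)$, the number of copies is $2mN_S=O(2^tn^3/\epsilon)$. For each $i$, Gaussian elimination finds $\widehat S_i$ in time $O(N_Sn^2)$ and adds it to the running sum in time $O(n^3)$. This dominates the cost of sampling and running the circuits, so the total time is $O(2^tn^5/\epsilon)$.
\end{proof}

For $t=0$, every $x\notin S$ has $\Delta(x)=1$ and passes all samples with probability $2^{-N_S}$. Then $N_S=O(n)$ is enough, which recovers the $O(n^2)$ copies noted in Ref.~\cite{ck} for stabilizer states.

\section{Single-qubit measurements}

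Cho and Kim observed numerically that $k=1$ performs about as well as $k=n$, and asked what can be proved for such restricted measurements~\cite{ck}. Our second-moment bound holds for every block size, so only the first moment needs a further argument. Appendix~\ref{app:single} supplies it and proves the following. Theorem~\ref{thm:main} does not depend on this extension.

\begin{theorem}[Learning with Pauli measurements]\label{thm:single}
Let $t\le n/10$, with $\epsilon,\delta$ as in Theorem~\ref{thm:main}. Run Algorithm~\ref{alg} with $k=1$ and $p=2^{-t}/288$. For all but a $2^{-\Omega(n)}$ fraction of $S\in\Iso$, it solves $(\epsilon,\delta,t)$-stabilizer group learning for every $\rho$ with $\Weyl(\rho)=S$, using $O(2^tn^3/\epsilon)$ copies and time $O(2^tn^5/\epsilon)$.
\end{theorem}

\section{Discussion and Outlook}

The proof of Theorem~\ref{thm:main} uses little about the random group. It needs only the probability that $S$ contains one given vector, or two, and symmetry determines both. For the single-layer ensemble, the exceptional set cannot be removed, as the GHZ example of Ref.~\cite{ck} shows. We have not revisited the $\Omega(2^t)$ worst-case lower bound of that paper, which is a separate reduction.

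The constant $1/10$ in Theorem~\ref{thm:single} is not optimized, but some restriction on $t$ is needed for this algorithm. At $t=n-1$, the generator typically has weight close to $3n/4$. A random Pauli basis contains it with probability about $3^{-3n/4}$, which is exponentially smaller than $2^{-t}$. We leave the largest admissible ratio $t/n$ open.

\appendix
\onecolumngrid

\section{Related work}

\paragraph{Single-copy stabilizer learning.}
The outline of our proof is that of Refs.~\cite{grewal,ck}. The hyperplane formulation of Lemma~\ref{lem:key}, the use of the second-moment method, and the first-moment bound all appear in Ref.~\cite{ck}. Lemmas~\ref{lem:second} and~\ref{lem:excess} below replace its subspace enumerations, generating functions, mixed moments, and Chebyshev estimate. Lemma~\ref{lem:accuracy} is an elementwise version of the reconstruction argument of Refs.~\cite{grewal,ck}, and we take the use of $W_x\otimes\overline{W_x}$ from Ref.~\cite{ck}. The union bound over hyperplanes is familiar from Bell sampling~\cite{montanaro}.

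\paragraph{Worst-case guarantees.}
Cho, Oh, and Kim~\cite{cok} prove Eq.~\eqref{eq:key} with $p=\Omega(2^{-t})$ for every $S$, using the two-layer architecture of Ref.~\cite{shh}. They apply their shadow variance theorem to an auxiliary estimator. Their result has no exceptional set and is stronger than Theorem~\ref{thm:main} in that respect, but it concerns a different ensemble. Bittel et al.~\cite{bittel} learn pure states with $\dim\Weyl(\rho)=n-t$ from $O(n2^t)$ copies at constant accuracy. Their Clifford circuits are chosen adaptively and are not restricted to logarithmic depth.

\paragraph{Product measurements.}
Single-qubit measurements have been used to learn phase states~\cite{abdy}, graph states of low degree~\cite{ouyang}, and stabilizer codes~\cite{leitch}. We know of no earlier proof of the guarantee in Theorem~\ref{thm:single}.

\paragraph{Randomized measurements and typical entanglement.}
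Lemma~\ref{lem:excess} combines two known ideas. Second moments of locally randomized measurements are averages of subsystem purities~\cite{elben}, and our random subspace $U$ is a conditional, stabilizer form of this relation. Comparing the mean of a purity with its smallest possible value is a standard way to show that random states are nearly maximally entangled; see Ref.~\cite{smith} for stabilizer states. The last step of Lemma~\ref{lem:first} is the usual argument that random stabilizer codes correct erasures~\cite{bds}.

\section{Symplectic geometry and Clifford ensembles}

Witt's theorem states that a form-preserving linear bijection between two subspaces of a symplectic space extends to a symplectic map of the whole space~\cite{taylor}. In particular, the symplectic group is transitive on isotropic subspaces of a given dimension, and the maps fixing $x$ are transitive on $x^\perp\setminus\langle x\rangle$.

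\begin{fact}\label{fact:symmetry}
Let $S$ be a uniform isotropic subspace of dimension $d\ge1$ in a symplectic space over $\mathbb{F}_2$. For any vector $x$, possibly zero, and any $y\in x^\perp\setminus\langle x\rangle$,
\begin{equation}
\Pr_S(y\in S\mid x\in S)=\frac{2^d-|\langle x\rangle|}{|x^\perp|-|\langle x\rangle|}\le\frac{2^d}{|x^\perp|}.
\end{equation}
\end{fact}

\begin{proof}
If $x\in S$, then $\langle x\rangle\subseteq S\subseteq x^\perp$. The probabilities therefore sum over $y$ to $2^d-|\langle x\rangle|$, and they are equal by transitivity.
\end{proof}

Write $V=\bigoplus_jV_j$ and $x=(x_j)_j$ according to the blocks, and take $x_j^\perp$ inside $V_j$. Define
\begin{equation}\label{eq:q}
q_j=q_j(x):=\frac{2^{k_j}}{|\langle x_j\rangle|},
\qquad\text{so that}\qquad
|\langle x_j\rangle|=2^{k_j}/q_j,\quad |x_j^\perp|=2^{k_j}q_j .
\end{equation}
A uniform Clifford unitary acts on labels as a uniform symplectic map. Hence $L=\bigoplus_jL_j$, with independent uniform Lagrangians $L_j\subset V_j$. They remain independent when we condition on $x\in L$, and Fact~\ref{fact:symmetry} in $V_j$ gives
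\begin{equation}\label{eq:block}
\Pr_C(y_j\in L_j\mid x\in L)=
\begin{cases}
1, & y_j\in\langle x_j\rangle,\\
1/(q_j+1), & y_j\in x_j^\perp\setminus\langle x_j\rangle,\\
0, & y_j\notin x_j^\perp .
\end{cases}
\end{equation}
Taking $x=0$ shows that $m_y=\prod_{j:\,y_j\ne0}(2^{k_j}+1)^{-1}$. If $k\ge\max\{6,\log_2n\}$, there are at most $n/6$ blocks and $2^{-k_j}\le1/n$, so
\begin{equation}\label{eq:collision}
m_y\ge2^{-n}\prod_j(1+2^{-k_j})^{-1}\ge2^{-n}e^{-1/6}\ge2^{-n-1}\qquad\text{for all }y\in V.
\end{equation}

\section{Performance guarantees of the learning algorithm}\label{app:proof}

\subsection{Part I: Spanning the stabilizer group}

If $t=n$, then $S=\{0\}$ and Lemma~\ref{lem:key} and Corollary~\ref{cor:span} are trivial. Assume $t<n$. For a hyperplane $T\subset S$, let $X_C:=|(S\setminus T)\cap L|$. The exceptional fraction will be at most
\begin{equation}\label{eq:eta}
\eta:=2^{-n}\sum_{x\in V}m_x\,\theta(x),
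\qquad\text{where}\qquad
\theta(x):=\prod_j\frac{2\sqrt{q_j}}{q_j+1}.
\end{equation}

\begin{lemma}[Second moment]\label{lem:second}
Let $1\le k\le n$. For all but an $\eta$ fraction of $S\in\Iso$, every hyperplane $T\subset S$ satisfies
\begin{equation}
\E_C[X_C^2]\le2\,\E_C[X_C]+2^{-t}.
\end{equation}
\end{lemma}

We first deduce Lemma~\ref{lem:key} and its corollary, and then prove this bound.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Since $q_j\ge2^{k_j-1}$ and $k_j\ge6$, the $j$th factor of $\theta(x)$ is at most $2/\sqrt{q_j}\le2^{(3-k_j)/2}\le2^{-k_j/4}$. As $\eta$ is an average of values of $\theta$, we get $\eta\le2^{-n/4}$. For $S$ as in Lemma~\ref{lem:second}, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Pr_C(S\cap L\not\subseteq T)=\Pr_C(X_C>0)\ge\frac{\E_C[X_C]^2}{\E_C[X_C^2]}\ge\frac{\E_C[X_C]}{2+2^{-t}/\E_C[X_C]}.
\end{equation}
By Eq.~\eqref{eq:collision}, $\E_C[X_C]=\sum_{x\in S\setminus T}m_x\ge2^{n-t-1}2^{-n-1}=2^{-t}/4$. The right-hand side of Eq.~\eqref{eq:cs} is thus at least $2^{-t}/24$.
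\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:span}]
If the $m$ intersections do not span $S$, they all lie in one of its fewer than $2^n$ hyperplanes. This has probability at most $2^n(1-p)^m\le\delta/2$.
\end{proof}

To prove Lemma~\ref{lem:second}, we ask how many stabilizers a basis contains, given that it contains one. For nonzero $x\in S$, put
\begin{equation}
g_S(x):=\tfrac12\,\E_C\bigl[\,|S\cap L|\bigm|x\in L\,\bigr],
\end{equation}
and write $a_+:=\max\{a,0\}$.

\begin{lemma}[Conditioning on one stabilizer]\label{lem:excess}
For every nonzero $x\in V$, we have $\E_S\bigl[(g_S(x)-2)_+\bigm|x\in S\bigr]\le\theta(x)$.
\end{lemma}

\begin{proof}
Define a random subspace $U=\bigoplus_jU_j$, independently of $S$ and independently across blocks, by
\[
U_j=x_j^\perp\ \text{ with probability }\frac{1}{q_j+1},\qquad U_j=\langle x_j\rangle\ \text{ otherwise}.
\]
By Eq.~\eqref{eq:block}, $\Pr_U(y\in U)=\Pr_C(y\in L\mid x\in L)$ for every $y\in V$. Summing over $y\in S$ gives
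\begin{equation}\label{eq:replace}
g_S(x)=\tfrac12\,\E_U|S\cap U| .
\end{equation}
Let $u:=2^{-n-t}|U|$. By Eq.~\eqref{eq:q}, $2^tu$ is a product of independent factors, the $j$th being $q_j$ with probability $1/(q_j+1)$ and $1/q_j$ otherwise. Each factor has mean $1$, and its square root has mean $2\sqrt{q_j}/(q_j+1)$. Hence
\begin{equation}\label{eq:u}
\E_U[u]\le1,\qquad\E_U[\sqrt u\,]\le\theta(x).
\end{equation}

Now fix $U$ and condition on $x\in S$. Both $S$ and $U$ contain $x$, so $|S\cap U|\ge2$. Both lie in $x^\perp$, so $|S\cap U|\ge|S||U|/2^{2n-1}=2u$. In the other direction, Fact~\ref{fact:symmetry} shows that each $y\in U\setminus\langle x\rangle$ lies in $S$ with probability at most $|S|/2^{2n-1}$. Thus
\begin{equation}
\tfrac12|S\cap U|\ge\max\{1,u\},
\qquad
\E_S\bigl[\tfrac12|S\cap U|\bigm|x\in S\bigr]\le1+u .
\end{equation}
The excess $D:=\frac12|S\cap U|-\max\{1,u\}$ is therefore nonnegative, and
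\begin{equation}\label{eq:D}
\E_S[D\mid x\in S]\le\min\{1,u\}\le\sqrt u .
\end{equation}
Equations~\eqref{eq:replace} and~\eqref{eq:u} give $g_S(x)\le\E_U[1+u+D]\le2+\E_U[D]$. Since $D\ge0$, this implies $(g_S(x)-2)_+\le\E_U[D]$. Averaging over $S\ni x$ and using Eq.~\eqref{eq:D} bounds the required expectation by $\E_U[\sqrt u\,]\le\theta(x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Let $R(S):=\sum_{x\in S\setminus\{0\}}m_x\,(g_S(x)-2)_+$, which does not depend on $T$. If $L$ contains some $x\in S\setminus T$, then $T\cap L$ is a hyperplane of $S\cap L$, and so $X_C=\frac12|S\cap L|$. Consequently,
\begin{equation}
\E_C[X_C^2]=\sum_{x\in S\setminus T}m_x\,\E_C[X_C\mid x\in L]=\sum_{x\in S\setminus T}m_x\,g_S(x)\le2\,\E_C[X_C]+R(S).
\end{equation}
By Fact~\ref{fact:symmetry}, a nonzero vector lies in $S$ with probability at most $2^{-n-t}$. Lemma~\ref{lem:excess} then gives
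\begin{equation}
\E_S[R(S)]\le2^{-n-t}\sum_xm_x\,\theta(x)=2^{-t}\eta .
\end{equation}
By Markov's inequality, $R(S)\le2^{-t}$ for all but an $\eta$ fraction of $S$.
\end{proof}

\subsection{Part II: Accuracy of the reconstruction}

\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
By Eq.~\eqref{eq:pass}, an element $x\in C_i^\dagger(\mathcal{Z})$ with $\Delta(x)>\epsilon/(2n)$ enters $\widehat S_i$ with probability at most $e^{-N_S\epsilon/(4n)}\le\delta/(2^{n+1}m)$. There are at most $2^nm$ such pairs $(i,x)$. So, with probability at least $1-\delta/2$, every element of every $\widehat S_i$ has defect at most $\epsilon/(2n)$. Assume that this happens.

The defect is subadditive. Indeed, the Hermitian operators $M_x:=W_x\otimes\overline{W_x}$ satisfy $M_xM_y=M_{x+y}$, because the phases cancel. They are thus commuting involutions, and $(I-M_x)(I-M_y)\succeq0$. The expectation of $M_x$ in $\rho\otimes\overline\rho$ is $1-\Delta(x)$, so taking expectations gives
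\begin{equation}
\Delta(x+y)\le\Delta(x)+\Delta(y).
\end{equation}
The set $\bigcup_i\widehat S_i$ contains a basis of $\widehat S$, and this basis has at most $2n$ elements. Hence $\Delta(x)\le\epsilon$ for all $x\in\widehat S$.

Finally, suppose that $W_x$ and $W_y$ anticommute for some $x,y\in\widehat S$. Put $a=\tr(\rho W_x)$ and $b=\tr(\rho W_y)$. The operator $aW_x+bW_y$ squares to $(a^2+b^2)I$ and has expectation $a^2+b^2$, which forces $a^2+b^2\le1$. But $a^2+b^2\ge2(1-\epsilon)>1$. Therefore $\widehat S$ is isotropic.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Single-qubit measurements}\label{app:single}

Let $k=1$. Now $m_x=3^{-|x|}$, where $|x|$ is the number of qubits on which $W_x$ acts nontrivially, and Eq.~\eqref{eq:collision} fails. The following lemma takes its place.

\begin{lemma}[First moment for $k=1$]\label{lem:first}
Let $t\le n/10$. For all but a $2^{-\Omega(n)}$ fraction of $S\in\Iso$, every hyperplane $T\subset S$ satisfies $\E_C[X_C]\ge2^{-t}/16$.
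\end{lemma}

\begin{proof}
For a set $A$ of qubits, let $K_A:=\{x\in S:x|_A=0\}$. This subspace is defined by $2|A|$ linear equations, so $|K_A|\ge2^{n-t}4^{-|A|}$. Let $A$ contain each qubit independently with probability $1/3$. Then
\begin{equation}
m_x=2^{-n}\,\E_A\bigl[4^{|A|}\,\mathbf{1}\{x|_A=0\}\bigr],
\end{equation}
since on the right a qubit contributes $\frac12(\frac23+\frac43)=1$ if $x_j=0$, and $\frac12\cdot\frac23=\frac13$ otherwise. If $K_A\not\subseteq T$, then half of $K_A$ lies outside $T$. Summing over $x\in S\setminus T$ therefore gives
\begin{equation}\label{eq:first}
\E_C[X_C]=2^{-n}\,\E_A\bigl[4^{|A|}\,|K_A\setminus T|\bigr]\ge2^{-t-1}\Pr_A(K_A\not\subseteq T).
\end{equation}

To bound this probability, we couple four copies of $A$. Give each qubit an independent uniform label in $\{1,\dots,9\}$. Let $B_a$ be the set with label $a$, and put $B=B_1\cup\dots\cup B_4$. Each $A_a:=B\setminus B_a$, for $a=1,\dots,4$, has the distribution of $A$. Call $B$ \emph{free} if $x|_B$ takes all $4^{|B|}$ values as $x$ ranges over $S$.

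Suppose that $B$ is free, and let $x\in S$. For $a=1,2,3$, choose $y_a\in K_{A_a}$ that agrees with $x$ on $B_a$. Then $x+y_1+y_2+y_3\in K_{A_4}$. So the four subspaces $K_{A_a}$ span $S$, and they cannot all lie in $T$. For every hyperplane $T$, it follows that
\begin{equation}\label{eq:free}
4\Pr_A(K_A\not\subseteq T)\ge\Pr_B(B\text{ is free}).
\end{equation}

If $B$ is not free, the restrictions $x|_B$ form a proper subspace, so $S^\perp$ contains a nonzero vector supported on $B$. By transitivity, a given nonzero vector lies in $S^\perp$ with probability $(2^{n+t}-1)/(4^n-1)\le2^{t-n}$. A fixed set with $|B|\le0.448n$ thus fails to be free with probability at most $4^{|B|}2^{t-n}\le2^{-0.004n}$ over $S$. Since $4/9<0.448$, Hoeffding's inequality gives $\Pr(|B|>0.448n)=2^{-\Omega(n)}$. Hence $\E_S\Pr_B(B\text{ is not free})=2^{-\Omega(n)}$. By Markov's inequality, $\Pr_B(B\text{ is free})\ge1/2$ for all but a $2^{-\Omega(n)}$ fraction of $S$. Equations~\eqref{eq:first} and~\eqref{eq:free} now give the claim.
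\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
For $k=1$, we have $q_j=2$ if $x_j=0$ and $q_j=1$ otherwise. The sum in Eq.~\eqref{eq:eta} factors over the qubits:
\begin{equation}
\eta=\Bigl[\frac12\Bigl(\frac{2\sqrt2}{3}+3\cdot\frac13\Bigr)\Bigr]^n<0.98^n .
\end{equation}
So the conclusions of Lemmas~\ref{lem:second} and~\ref{lem:first} both hold for all but a $2^{-\Omega(n)}$ fraction of $S$. For such $S$, Eq.~\eqref{eq:cs} yields Eq.~\eqref{eq:key} with $p=2^{-t}/(16\cdot18)=2^{-t}/288$. The proof of Theorem~\ref{thm:main} then applies unchanged.
\end{proof}

\end{document}
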